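\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}
\begin{document}

\title{Ideal gas of energy levels: Poisson statistics and ``level velocities''\\
in disordered systems without decay estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a lattice Hamiltonian with bounded ergodic hopping and i.i.d.\ site
energies of bounded density, pure point spectrum alone is shown to imply
Poisson statistics, at almost every energy, for the levels of the infinite
system located in a large cube. Under a small centered random change of the
potential these levels move along independent straight lines, whereas a
continuous spectrum stays at rest on the same scale. For large finite matrices
with arbitrary hopping, and site energies whose density is positive and has two
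integrable derivatives (e.g.\ Gaussian), the levels are Poissonian, possibly
with a random intensity, if and only if the overlap of neighbouring
eigenfunctions tends to zero. An equivalent condition is that their velocities
under a Cauchy perturbation become independent.
\end{abstract}

\maketitle

Anderson localization is usually recognized by the absence of level repulsion.
The standard explanation is that two localized states of nearly equal energy
occupy different parts of the sample, so that their energies are independent.
Poisson statistics was proved by Molchanov \cite{Mol} in one dimension and by
Minami \cite{Min} on $\mathbb Z^d$; see \cite{KN,GK} for refinements and
\cite{FZ} for random banded matrices. The proofs for lattice systems known to
us start from a quantitative decay estimate, which allows one to cut the sample
into independent pieces with an error smaller than the level spacing. Two more
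basic statements are widely believed. One is that pure point spectrum by itself
goes together with Poisson statistics \cite{AW}. The other is the
``statistics/localization diagnostic'' discussed by Schenker \cite{Sch},
according to which the level correlations of a finite matrix with independent
entries reveal whether its eigenfunctions are localized.

A second source of information is the motion of the levels $E_n(\alpha)$ under
a perturbation $\alpha W$. The levels can be regarded as a one-dimensional gas
with velocities $v_n=\partial E_n/\partial\alpha$ \cite{PY}. In a metal this
gas interacts strongly and has universal correlations \cite{SA}. The first
step towards its description in the presence of localization was made by
Fyodorov \cite{F}. For a long quasi 1D sample and a random perturbation he
obtained from the nonlinear $\sigma$-model the distribution of one suitably
scaled velocity,
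\begin{equation}\label{fy}
{\cal P}(v)=\pi\,\frac{\pi v\coth \pi v-1}{\sinh^2\pi v},
\end{equation}
and he suggested that the level response measures the inverse participation
ratio; see also \cite{FM}. This leaves open the joint motion of many levels,
and the question of what exactly makes the gas ideal.

In this Letter we treat these questions together, for Hamiltonians with
independent, identically distributed (i.i.d.) site energies of bounded density.
Theorem 1 concerns an infinite lattice with bounded ergodic hopping, each level
being counted with the weight of its eigenfunction in a large cube, as in
\cite{KN}. At almost every energy in an interval of pure point spectrum these
levels form an ideal gas: a Poisson process of particles with independent
constant velocities. No rate of decay is assumed for the eigenfunctions or for
the hopping. In a continuous spectrum nothing moves on the same scale.
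Theorem 2 concerns finite matrices with arbitrary hopping. If the density of
the site energies is positive and has two integrable derivatives, then Poisson
statistics (with a possibly random intensity) is \emph{equivalent} to the
vanishing of the overlaps of neighbouring eigenfunctions. The sufficiency of
this condition holds, after a slight energy average, for every density of
bounded variation. For an isolated cube in $d\ge2$ we do not deduce the overlap
condition from pure point spectrum.

We never cut the sample. Instead we tune one site energy until a level appears
at a prescribed place, and ask whether the other levels notice. If they do not,
one obtains the Mecke--Papangelou equation that characterizes Poisson processes
\cite{Mec}. The rank-one analysis is that of Simon and Wolff \cite{SW}, and
resampling one site was used for eigenvalue counting in \cite{CGK}. As in
\cite{F}, the perturbation and the imaginary part of the energy are sent to
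zero at the same rate.

We begin with an identity valid on any finite or countable set of sites. Let
$H=A+V$, where the hopping $A$ is a bounded self-adjoint operator, possibly
random, and $V$ is diagonal with i.i.d.\ entries of density $g\le g_0$. The
perturbation $W$ is diagonal with i.i.d.\ real entries, and $A,V,W$ are
independent. Angular brackets denote the ensemble average, and $C$ denotes
constants independent of the size of the system. For $\kappa=\im\zeta>0$ put
\[
p_\zeta(s)=\im\frac1{s-\zeta},\qquad
\hat g(\zeta)=\frac1\pi\int g(s)p_\zeta(s)\,ds .
\]
The function $\hat g$ is harmonic and $0<\hat g\le g_0$. Positive combinations
of the $p_\zeta$ are dense among the nonnegative functions in $L^1(\mathbb R)$.

Let $G(z)=(H-z)^{-1}$. Let $H^{(x)}$ be $H$ with the site $x$ deleted, let
$G^{(x)}$ be its resolvent extended by zero, and let
$a_x=A\delta_x-A_{xx}\delta_x$. The quantities
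\[
u_x(z)=\delta_x-G^{(x)}(z)a_x,\qquad
\Sigma_x(z)=z-A_{xx}+(a_x,G^{(x)}(z)a_x)
\]
do not depend on $V_x$. They satisfy $\|u_x(\bar z)\|=\|u_x(z)\|$ and
\begin{equation}\label{u}
(H-z)u_x=(V_x-\Sigma_x)\delta_x,\qquad
\im\Sigma_x=\|u_x\|^2\im z,\qquad
\frac{d\Sigma_x}{dz}=(u_x(\bar z),u_x(z)).
\end{equation}
The Schur complement formula reads
\begin{equation}\label{schur}
G(z)=G^{(x)}(z)+\frac{u_x(z)\,u_x(\bar z)^*}{V_x-\Sigma_x(z)},\qquad
G_{xx}=\frac1{V_x-\Sigma_x}.
\end{equation}
In particular, the average of $\im G_{xx}$ over $V_x$ is
$\pi\hat g(\Sigma_x)\le\pi g_0$.

For a set $\Lambda$ of $N$ sites and an energy $E$, the levels at ``time''
$t=N\alpha$ are described by the random measure
\begin{equation}\label{xi}
\Xi_t(\phi)=\Tr\big[1_\Lambda\,\phi\big(N(H-E)+tW\big)\big].
\end{equation}
We write $G(\zeta,t)$, $u_x(\zeta,t)$, $\Sigma_x(\zeta,t)$ for the above
objects at $z=E+\zeta/N$, with $tW/N$ added to $A$. Then
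$\Xi_t(p_\zeta)=N^{-1}\sum_{x\in\Lambda}\im G_{xx}(\zeta,t)$, and one has the
Wegner bound \cite{Weg}
\begin{equation}\label{weg}
\langle|\Xi_t(\phi)|\rangle\le g_0\|\phi\|_1 .
\end{equation}
It is therefore enough to use the test functions $p_\zeta$.

Fix finitely many $\lambda_l\ge0$, real $t_l$, and $\zeta_l$ in the upper
half-plane, and put $Y=\sum_l\lambda_l\Xi_{t_l}(p_{\zeta_l})$. By
Eq.~(\ref{schur}), $Y=Y^{(x)}+\Delta_x$, where $Y^{(x)}$ does not depend on
$V_x$ and
\begin{equation}\label{delta}
\Delta_x=\sum_l\lambda_l\im
\frac{(u_x(\bar\zeta_l,t_l),1_\Lambda u_x(\zeta_l,t_l))}
{N\,[V_x-\Sigma_x(\zeta_l,t_l)]} .
\end{equation}
By Eq.~(\ref{u}), $|\Delta_x|\le\sum_l\lambda_l/\im\zeta_l$. Integrating the
$x$-th term of $\Xi_t(p_\zeta)e^{-Y}$ over $V_x$, and then writing
$e^{-Y^{(x)}}=e^{-Y}e^{\Delta_x}$, we get the basic identity
\begin{equation}\label{basic}
\big\langle\Xi_t(p_\zeta)e^{-Y}\big\rangle
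=\frac1N\sum_{x\in\Lambda}\big\langle e^{-Y}e^{\Delta_x}J_x\big\rangle,\qquad
J_x=\int g(V_x)\,e^{-\Delta_x}\,\im\frac{1}{V_x-\Sigma_x(\zeta,t)}\,dV_x .
\end{equation}
Here $0\le J_x\le C\hat g(\Sigma_x(\zeta,t))$. The same splitting gives
$\langle Y^{k+1}\rangle\le C\langle(Y+C)^k\rangle$, so every moment of $Y$ is
bounded uniformly in $N$.

\medskip

Let us first apply Eq.~(\ref{basic}) to the lattice $\mathbb Z^d$. We assume
that the law of $A$ is translation invariant and ergodic, that
$\langle|W_0|\rangle<\infty$ and $\langle W_0\rangle=0$, and that
$\Lambda=\{1,\dots,L\}^d$ with $L\to\infty$. Let $I$ be an interval in which
the spectrum of $H$ is either almost surely pure point or almost surely
continuous.

We recall how the spectral type is expressed through $u_x$ \cite{SW}. Let
$\mu_x$ be the spectral measure of $H$ for $\delta_x$, and put
\[
\gamma_x=\lim_{\eta\downarrow0}\|u_x(E+i\eta)\|^2\in[1,\infty].
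\]
If $\gamma_x<\infty$, the limits $u_x=u_x(E+i0)\in\ell^2$ and
$\Sigma_x(E)\in\mathbb R$ exist. Then either $V_x=\Sigma_x(E)$ and $u_x$ is an
eigenfunction, or $\im G_{xx}(E+i0)=0$. Energies of the latter kind carry no
mass of $\mu_x$. If $\gamma_x=\infty$, then
$\eta\im G_{xx}\le\|u_x(E+i\eta)\|^{-2}\to0$, so $E$ is not an atom. Thus the
point part of $\mu_x$ is its restriction to $\{E:\gamma_x<\infty\}$, a set that
does not depend on $V_x$.

It follows that for almost every $E\in I$ the following hold almost surely,
for all $x$.

(a) $\hat g(\Sigma_x(z))$ has a nontangential limit $\rho_x$ as $z\to E$.

(b) $E$ is not an eigenvalue of $H^{(x)}$.

(c) If $\gamma_x<\infty$, then $\Sigma_x(E)$ is a Lebesgue point of $g$.

(d) In the pure point case $\rho_x=0$ whenever $\gamma_x=\infty$. In the
continuous case $\rho_x=0$ whenever $\gamma_x<\infty$.

\noindent
By Fubini's theorem it suffices to check these for almost every $E$ in almost
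every realization. Then (a) is Fatou's theorem, and (b) excludes a countable
set. The function $\rho_x$ is the density of the $V_x$-average of $\mu_x$,
which gives (d) and shows that $\rho(E)=\langle\rho_0\rangle$ is the density of
states. The set of energies violating (c) has $\mu_x$-measure zero whenever
$V_x$ is a Lebesgue point of $g$. Since $\int\mu_x\,dV_x$ is Lebesgue measure
by Eq.~(\ref{schur}), this set is null. We fix an energy satisfying (a)--(d).

We may assume that $W$ is bounded. Indeed, let $W'_y$ be a bounded centered
function of $W_y$, and let $G'$ be the corresponding resolvent. The resolvent
identity and translation invariance give
\begin{equation}\label{trunc}
\langle|G_{00}-G'_{00}|\rangle
\le\frac{|t|}N\Big\langle|W_0-W_0'|\sum_x|G_{x0}||G'_{0x}|\Big\rangle
\le\frac{\pi g_0|t|}{\kappa}\,\langle|W_0-W'_0|\rangle .
\end{equation}
In the last step we used the Ward identity
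$\sum_x|G_{x0}|^2=\sum_x|G_{0x}|^2=N\im G_{00}/\kappa$ and averaged over $V_0$.
The right side can be made arbitrarily small, uniformly in $N$.

Consider now a site with $\gamma_x<\infty$, and define
\[
v_x=(u_x,Wu_x)/\gamma_x .
\]
This is the velocity of the level that appears at $E$ when $V_x$ is tuned to
$\Sigma_x(E)$. Replacing $W$ by $W'$ changes it by at most
$\langle|W_0-W_0'|\rangle$ on average. We claim that for real $t$ and nonreal
$\zeta$
\begin{equation}\label{key}
u_x(\zeta,t)\to u_x\ \mbox{ in }\ell^2,\qquad
N\,[\Sigma_x(E)-\Sigma_x(\zeta,t)]\to\gamma_x\,(tv_x-\zeta).
\end{equation}
To see this, put $K=tW-\zeta$ and $S_N=[N(H^{(x)}-E)+K]^{-1}$, acting on the
sites other than $x$. Then $\|S_N\|\le1/|\im\zeta|$, and
$S_N(H^{(x)}-E)\varphi=(\varphi-S_NK\varphi)/N\to0$ for $\varphi$ in the domain
of $H^{(x)}$. The range of $H^{(x)}-E$ is dense by (b), so $S_N\to0$ strongly.
Since $a_x=-(H^{(x)}-E)(u_x-\delta_x)$, we have
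\[
u_x(\zeta,t)-u_x=-S_NK(u_x-\delta_x)\to0 .
\]
Next, take the scalar product of $u_x$ with the first equation in (\ref{u}) for
$u_x(\zeta,t)$. The result is
$N[\Sigma_x(E)-\Sigma_x(\zeta,t)]=(u_x,Ku_x(\zeta,t))$, which proves
Eq.~(\ref{key}).

Suppose that the spectrum in $I$ is pure point, and put
$f(s,v)=\sum_l\lambda_lp_{\zeta_l}(s+t_lv)$. By translation invariance we may
study one term of Eq.~(\ref{basic}) by keeping $x$ fixed and shifting the cube.
For all but $o(N)$ of the terms the distance from $x$ to the complement of the
cube tends to infinity, so that $1_\Lambda\to1$ strongly. There are two cases.

If $\gamma_x<\infty$, substitute $V_x=\Sigma_x(E)+\gamma_xs/N$ in the integral
$J_x$. By Eq.~(\ref{key}),
\[
N[V_x-\Sigma_x(\zeta,t)]/\gamma_x=s+tv_x-\zeta+o(1),\qquad
\Delta_x=f(s,v_x)+o(1),
\]
uniformly in $s$. By (c), $g(V_x)\to g(\Sigma_x(E))$ in $L^1(ds/(1+s^2))$.
Hence
\begin{equation}\label{J}
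J_x\to J_x^\infty=\rho_x\int p_\zeta(s+tv_x)\,e^{-f(s,v_x)}\,ds ,
\end{equation}
where the case $t=0$, $f=0$ identifies $g(\Sigma_x(E))$ with $\rho_x$. The
factor $e^{\Delta_x}$ in Eq.~(\ref{basic}) is evaluated at the actual value of
$V_x$. This value almost surely differs from $\Sigma_x(E)$, so the factor tends
to $1$.

If $\gamma_x=\infty$, we put $J_x^\infty=0$. The function $\Sigma_x(\zeta,t)$
is analytic in the strip $|\im t|<\kappa/\|W\|$, and there its imaginary part
is $N^{-1}(u,(\kappa-W\im t)u)>0$, with $u=u_x(\zeta,t)$. Harnack's inequality
in the variable $t$, together with (a) and (d), gives
$\hat g(\Sigma_x(\zeta,t))\le C\hat g(\Sigma_x(\zeta,0))\to0$. Hence
$J_x\to0$.

By bounded convergence we conclude that
$N^{-1}\sum_{x\in\Lambda}\langle|e^{\Delta_x}J_x-J_x^\infty|\rangle\to0$. The
field $J_x^\infty$ is bounded and stationary, and $(A,V,W)$ is ergodic, so
$N^{-1}\sum_{x\in\Lambda}J_x^\infty\to\langle J_0^\infty\rangle$ in mean.
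Define the velocity distribution $P_E$ by
\begin{equation}\label{PE}
\rho(E)\int\phi(v)P_E(dv)=\big\langle\rho_0\,\phi(v_0)\,;\,\gamma_0<\infty\big\rangle .
\end{equation}
Then Eq.~(\ref{basic}) becomes
\[
\big\langle\Xi_t(p_\zeta)e^{-Y}\big\rangle
=\langle e^{-Y}\rangle\,\rho(E)\iint p_\zeta(s+tv)e^{-f(s,v)}ds\,P_E(dv)+o(1).
\]
Replace $Y$ by $\theta Y$, and sum over $(\zeta,t)=(\zeta_l,t_l)$ with the
weights $\lambda_l$. For $\Phi(\theta)=\langle e^{-\theta Y}\rangle$ this gives
$\Phi'=-\Phi\,\rho(E)\iint fe^{-\theta f}ds\,P_E(dv)+o(1)$. The error is
bounded on $0\le\theta\le1$, so we may integrate:
\begin{equation}\label{laplace}
\langle e^{-Y}\rangle\to
\exp\Big[-\rho(E)\iint\big(1-e^{-f(s,v)}\big)\,ds\,P_E(dv)\Big].
\end{equation}
The right side is the Laplace functional of a Poisson process in the
$(s,v)$ plane.

For a wire, that is, for $d=1$ and $A$ of finite range, the same limit holds
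for the isolated sample $1_\Lambda(H+\alpha W)1_\Lambda$. Let $G^\Lambda$ be
its resolvent. The resolvent identity, the Cauchy--Schwarz inequality and the
Ward identity give
\[
\frac1N\Big|\sum_{x\in\Lambda}(G_{xx}-G^\Lambda_{xx})\Big|
\le\frac1\kappa\sum_{y\in\Lambda,\;y'\notin\Lambda}|A_{yy'}|
\big(\im G^\Lambda_{yy}\,\im G_{y'y'}\big)^{1/2}.
\]
The number of nonzero terms is bounded, and
$\langle\im G^\Lambda_{yy}\rangle\le\pi g_0$. Moreover $\im G_{y'y'}\to0$ in
probability, by the two cases above and Eq.~(\ref{trunc}). So the difference
tends to zero in probability.

In the opposite case of continuous spectrum, put $R_t=G(\zeta,t)/N$ and
$R=R_0$. Since $R_t=(1-tR_tW)R$,
\[
\Tr1_\Lambda(R_t-R)=-t\Tr(1_\Lambda RWR)
+t^2\Tr\big[1_\Lambda R\,W(1-tR_tW)\,RWR1_\Lambda\big].
\]
The last term is at most $C\|1_\Lambda R\|_2\|RWR1_\Lambda\|_2$ in terms of
Hilbert--Schmidt norms, and
$\langle\|1_\Lambda R\|_2^2\rangle\le\pi g_0/\kappa$. The operator $R$ does not
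depend on $W$. Hence the mean squares of $\Tr(1_\Lambda RWR)$ and of
$\|RWR1_\Lambda\|_2$ are both at most $\langle W_0^2\rangle$ times
\begin{equation}\label{ipr}
\sum_y\big\langle\|R\delta_y\|^2\,\|1_\Lambda R^*\delta_y\|^2\big\rangle
=N\big\langle\|R\delta_0\|^4\big\rangle
\le\frac\pi{\kappa^3}
\Big\langle\frac{\hat g(\Sigma_0(\zeta,0))}{\|u_0(\zeta,0)\|^2}\Big\rangle .
\end{equation}
Here we used translation invariance and
$\|R\delta_0\|^2=\im G_{00}/(N\kappa)\le\kappa^{-2}\|u_0(\zeta,0)\|^{-2}$. If
$\gamma_0<\infty$, the numerator on the right tends to zero by (d). If
$\gamma_0=\infty$, the denominator tends to infinity by Fatou's lemma. So
$\langle|\Xi_t(p_\zeta)-\Xi_0(p_\zeta)|\rangle\to0$. Extending to general test
functions by Eq.~(\ref{weg}), we have proved our first main result.

\medskip\noindent
\textbf{Theorem 1.} \emph{Let $A$ be a bounded self-adjoint operator on
$\ell^2(\mathbb Z^d)$ with a translation invariant ergodic law. Let the $V_x$
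be i.i.d.\ with a bounded density, let the $W_x$ be i.i.d., integrable and
centered, and let $A,V,W$ be independent. Define $\Xi_t$ by Eq.~(\ref{xi}) with
$\Lambda=\{1,\dots,L\}^d$, and let $L\to\infty$.}

\emph{(i) Suppose that the spectrum of $H=A+V$ in an interval $I$ is almost
surely pure point. Then for almost every $E\in I$, all $t_1,\dots,t_k$ and all
integrable Borel functions $\phi_1,\dots,\phi_k$,}
\[
\big(\Xi_{t_l}(\phi_l)\big)_{l\le k}\ \longrightarrow\
\Big(\sum_n\phi_l(s_n+t_lv_n)\Big)_{l\le k}
\]
\emph{in law, where $(s_n,v_n)$ is a Poisson process of intensity
$\rho(E)\,ds\,P_E(dv)$, with $P_E$ given by Eq.~(\ref{PE}). If $d=1$ and $A$
has finite range, the same holds for the levels of the isolated sample.}

\emph{(ii) Suppose that $H$ almost surely has no eigenvalues in $I$. Then for
almost every $E\in I$, all $t$ and all integrable Borel $\phi$,
$\langle|\Xi_t(\phi)-\Xi_0(\phi)|\rangle\to0$.}

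\medskip

We now turn to finite systems, and ask exactly when Poisson statistics holds.
Let $A=A_N$ be an arbitrary Hermitian $N\times N$ matrix, with no bound uniform
in $N$, and let $\Lambda$ be the set of all sites. The density $g$ is fixed and
has bounded variation. The energy $E$ is chosen uniformly, independently of
$H$, in an interval $I_N$ with $N|I_N|\to\infty$. We write $s_n=N(E_n-E)$,
$\Xi=\Xi_0=\sum_n\delta_{s_n}$, and $\psi_n$ for the normalized eigenfunctions.
From now on $t=t_l=0$, and this argument is dropped.

We shall use Minami's estimate and its extensions \cite{Min,GV,CGK}. For
$x\ne y$, the $2\times2$ principal minor of $\im G=(G-G^*)/2i$ on $\{x,y\}$ has
mean at most $(\pi g_0)^2$. For an interval $B$ and $\nu=\Xi(B)$,
\begin{equation}\label{minami}
\langle\nu(\nu-1)\cdots(\nu-k+1)\rangle\le(\pi g_0|B|)^k .
\end{equation}
Thus the spectrum is almost surely simple, and the numbers of levels in unit
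intervals have uniformly bounded moments. Also, two levels in $[-M,M]$ lie
within distance $\epsilon$ of each other with probability $O(M\epsilon)$.

Consider the following four properties as $N\to\infty$.

(P) \emph{Poisson statistics.} Every limit point in law of $\Xi$ is a Poisson
process whose intensity is constant along the line, but possibly random.

(U) \emph{Uncorrelated pairs.}
$\langle\sum_{n\ne m}\phi(s_n,s_m)\rangle\to0$ for every continuous, compactly
supported $\phi$ with $\iint\phi=0$.

(D) \emph{Disjoint eigenfunctions.} For every $M$, the largest of the overlaps
\[
O_{nm}=\sum_x\min\big(|\psi_n(x)|^2,|\psi_m(x)|^2\big),
\qquad n\ne m,\quad |s_n|,|s_m|\le M,
\]
tends to zero in probability.

(V) \emph{Independent velocities.} Let the $W_x$ be standard Cauchy variables,
and let $v_n=(\psi_n,W\psi_n)$. For every $M$, with $n$ running over the levels
in $[-M,M]$ and the averages taken over $W$ only,
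\[
\sup_{|\theta_n|\le1}\Big|\big\langle e^{i\sum_n\theta_nv_n}\big\rangle_W
-\prod_n\big\langle e^{i\theta_nv_n}\big\rangle_W\Big|\to0
\quad\mbox{in probability.}
\]

Property (P) implies (U), by the moment bounds. Properties (D) and (V) are
equivalent. Indeed, the two terms in (V) are $e^{-a}$ and $e^{-b}$, with
$a=\sum_x|\sum_n\theta_n|\psi_n(x)|^2|$ and $b=\sum_n|\theta_n|$. Singling out
the largest $|\psi_n(x)|$ at each site gives $0\le b-a\le\sum_{n\ne m}O_{nm}$.
Conversely, if only $\theta_n=1$ and $\theta_m=-1$ are nonzero, then $b=2$ and
$a=2-2O_{nm}$.

To connect the overlaps with Eq.~(\ref{basic}), put
$q_n(x)=|\psi_n(x)|^2/(1+s_n^2)$, $\omega_n=(s_n+i)/(s_n-i)$, and
\begin{equation}\label{Q}
Q=\sum_x\min_{w\in\mathbb C}\sum_nq_n(x)\,|\omega_n-w|^2 .
\end{equation}
We claim that (D) is equivalent to $\langle Q\rangle\to0$. At each site choose
$w=\omega_n$, where $|\psi_n(x)|$ is largest among the levels in $[-M,M]$ (or
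$w=0$ if there are none). This gives
\[
Q\le4\sum_{n\ne m,\ |s_n|,|s_m|\le M}O_{nm}+4\sum_{|s_n|>M}\frac1{1+s_n^2},
\]
and the last sum has mean $O(1/M)$. Conversely, keeping two terms of the inner
sum in Eq.~(\ref{Q}) gives $Q\ge2(1+M^2)^{-3}(s_n-s_m)^2O_{nm}$ for any two
levels in $[-M,M]$. The claim now follows from Eq.~(\ref{minami}).

Next we normalize the self-energy. Let $x$ be a uniformly random site, whose
choice is included in the angular brackets. Write $\Sigma_x(i)=\sigma+i\tau$,
the argument being $\zeta=i$, and set
\[
T(\zeta)=\frac{\Sigma_x(\zeta)-\sigma}\tau,\qquad
c=\frac{V_x-\sigma}\tau,\qquad h(s)=g(\sigma+\tau s).
\]
The minimum in Eq.~(\ref{Q}) equals $\sum q_n-|\sum q_n\omega_n|^2/\sum q_n$.
At $\zeta=i$ we have $N\sum q_n=\im G_{xx}$,
$N\sum q_n\omega_n=\partial_\zeta G_{xx}$, and
$|\partial_\zeta G_{xx}|=|T'(i)|\im G_{xx}$. Therefore
\begin{equation}\label{QT}
\langle Q\rangle=\big\langle(1-|T'(i)|^2)\im G_{xx}(i)\big\rangle
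=\pi\big\langle(1-|T'(i)|^2)\,\hat h(i)\big\rangle .
\end{equation}
The mean overlap is thus the defect in the Schwarz--Pick inequality
$|T'(i)|\le1$.

We can now show that (D) implies (P). We use stationary limits of analytic
functions, in the spirit of \cite{AWC}. The triple $(T,c,h)$ ranges over a
compact space. Indeed, $T$ is an analytic self-map of the upper half-plane
fixing $i$, and $c\in\mathbb R\cup\{\infty\}$. The function $h$ has the same
supremum and total variation as $g$, so it lies in a compact subset of
$L^1(ds/(1+s^2))$. Put $X=N^{-1}\sum_y\hat g(\Sigma_y(i))\in[0,g_0]$. Given a
subsequence along which $\Xi$ converges in law, pass to a further one along
which $(\Xi,X)$ and $(T,c,h)$ converge in law.

The shift $E\to E+r/N$ changes the law of $(H,E)$ by $o(1)$ in total variation.
It acts on the triple by the continuous map
\[
(T,c,h)\mapsto\Big(\frac{T(\cdot+r)-a}b,\ \frac{c-a}b,\ h(a+b\,\cdot)\Big),
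\qquad a+ib=T(i+r).
\]
The limit law is therefore invariant under these maps. Consider the invariant
event $h\ne0$. On it $|T'(i)|=1$ almost surely, by (D) and Eq.~(\ref{QT}), so
$T$ is a M\"obius automorphism. Its pole is moved by $-r$ under the shift. A
finite translation invariant measure on $\mathbb R$ is zero, so the pole is at
infinity and $T(\zeta)=\zeta$. The shift then sends $c$ to $c-r$, whence
$c=\infty$. It sends $h$ to $h(\cdot+r)$, so the mean variation of $h$ is the
same on every unit interval. Since the total variation is bounded, $h$ is
constant. Thus, in the limit, almost surely
\begin{equation}\label{rigid}
h=0,\qquad\mbox{or}\qquad T(\zeta)=\zeta,\quad c=\infty,\quad h=\mbox{const}.
\end{equation}

In the new variables, Eqs.~(\ref{delta}) and (\ref{basic}) read
\[
\Delta_x=\Delta(c)=\sum_l\lambda_l\im\frac{T'(\zeta_l)}{c-T(\zeta_l)},\qquad
J_x=\int h(s)\,e^{-\Delta(s)}\,\im\frac1{s-T(\zeta)}\,ds .
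\]
Put $f=\sum_l\lambda_lp_{\zeta_l}$. The difference
$e^{\Delta_x}J_x-\hat h(i)\int p_\zeta e^{-f}ds$ is a continuous function of
the triple and vanishes in both cases of Eq.~(\ref{rigid}). Hence it tends to
zero in mean, and the limit of $(\Xi,X)$ satisfies
\begin{equation}\label{mecke}
\big\langle\Xi(\phi)e^{-\Xi(f)}\big\rangle
=\big\langle Xe^{-\Xi(f)}\big\rangle\int\phi\,e^{-f}ds
\end{equation}
for $\phi=p_\zeta$. By Eq.~(\ref{weg}) this extends to all integrable
$\phi,f\ge0$. Laplace functionals determine finite measures on configurations,
so for every measurable $F\ge0$
\[
\Big\langle\sum_nF(s_n,\Xi-\delta_{s_n})\Big\rangle
=\int\big\langle XF(s,\Xi)\big\rangle\,ds .
\]
The $k$-th factorial moment measure of $\Xi$ is therefore invariant under
translations of its first variable, and by symmetry of each variable
separately. So it is $c_k$ times Lebesgue measure, with $c_k\le(\pi g_0)^k$.
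The $c_k$ are the limits of the moments of $\Xi([0,M])/M$ as $M\to\infty$, and
hence are the moments of a bounded random variable $\varrho\ge0$. The Poisson
process of random intensity $\varrho$ has the same factorial moment measures,
and the bound on $c_k$ ensures that they determine the law. This proves (P).

It remains to show that overlapping eigenfunctions force level correlations.
Here we assume that $g>0$ almost everywhere and that its distributional
derivatives $g',g''$ are integrable. We let the potential undergo a small
Cauchy perturbation, whose average acts as an imaginary shift of the energy
\cite{Llo}. Its generator is
\[
{\cal L}\phi(v)=\frac1{2\pi}\int\frac{\phi(v+a)+\phi(v-a)-2\phi(v)}{a^2}\,da .
\]
This is a real operator, equal to $-i\partial_v$ on rational functions that are
bounded in the closed lower half-plane. Let ${\cal L}_x$ act on the variable
$V_x$, and put $y=\Xi(p_{i\kappa})$. All expressions below are evaluated at
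$\kappa=1$.

Since $\sum_x\partial/\partial V_x$ acts on $G$ as $-\partial_z$, we have
$N^{-1}\sum_x{\cal L}_xy=\partial_\kappa y$. As a function of $V_x$, $y$ is a
constant plus $\im F$, where $F=\tau T'(i)/w$ and $w=V_x-\sigma-i\tau$. Note
that $|F|\le1$. Now $(\im F)^2=\frac12|F|^2-\frac12\re F^2$ and
${\cal L}F^2=2F{\cal L}F$. Also $|F|^2=\tau|T'(i)|^2\im(1/w)$, so that
\[
{\cal L}|F|^2=\tau|T'(i)|^2\,\frac{|w|^2-2\tau^2}{|w|^4},\qquad
2\re(\bar F{\cal L}F)=-\frac{2\tau^3|T'(i)|^2}{|w|^4}.
\]
It follows that ${\cal L}_xy^2=2y{\cal L}_xy+\frac12|T'(i)|^2\im G_{xx}(i)$.
Summing over $x$ and using Eq.~(\ref{QT}), we obtain
\begin{equation}\label{gen}
\Big\langle\frac1N\sum_x{\cal L}_xy^2\Big\rangle
=\big\langle\partial_\kappa y^2+\tfrac12y-\tfrac12Q\big\rangle .
\end{equation}

The left side tends to zero. To see this, note that
$\|g(\cdot+a)+g(\cdot-a)-2g\|_1\le\min(4,a^2\|g''\|_1)$, so ${\cal L}g$ is
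integrable with integral zero. As $g>0$, the variables $\beta(V_x)$, where
$\beta={\cal L}g/g$, are i.i.d., integrable and centered. Moving ${\cal L}$
onto $g$ turns the left side of Eq.~(\ref{gen}) into
$\langle y^2N^{-1}\sum_x\beta(V_x)\rangle$. Write $\beta=\beta_1+\beta_2$, with
$\beta_1$ bounded and centered and $\langle|\beta_2(V_x)|\rangle\le\epsilon$.
The contribution of $\beta_1$ is $O(N^{-1/2})$, because $\langle y^4\rangle$ is
bounded. That of $\beta_2$ is at most $\epsilon\langle(y+2)^2\rangle$, because
changing $V_x$ changes $y$ by at most $2$. Since $\epsilon$ is arbitrary, the
assertion follows.

On the right side of Eq.~(\ref{gen}), the one-level terms of
$\partial_\kappa y^2+\frac12y$ add up to $\Xi(\phi_0)$, with
$\phi_0=\partial_\kappa p_{i\kappa}^2+\frac12p_{i\kappa}$. Since
$\int p_{i\kappa}=\pi$ and $\int p_{i\kappa}^2=\pi/2\kappa$, we have
$\int\phi_0=0$. The average of the translates of $\phi_0$ over a length
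$N|I_N|$ therefore tends to zero in $L^1$, and
$\langle\Xi(\phi_0)\rangle\to0$ by Eq.~(\ref{weg}). We are left with the sum
rule
\begin{equation}\label{sum}
\langle Q\rangle=2\Big\langle\sum_{n\ne m}
\partial_\kappa\big[p_{i\kappa}(s_n)p_{i\kappa}(s_m)\big]_{\kappa=1}\Big\rangle+o(1),
\end{equation}
which expresses the overlap of the eigenfunctions through the levels alone. The
kernel on the right has integral zero and is bounded by $2p_i(s_n)p_i(s_m)$.
The moment bounds on unit intervals allow us to replace it, with an arbitrarily
small error, by a continuous compactly supported kernel of integral zero. So
(U) implies $\langle Q\rangle\to0$, which is (D).

Finally, the energy average is unnecessary when $g$ is absolutely continuous.
With $g_\epsilon=g(\cdot+\epsilon)$ one then has
\[
\int(\sqrt{g_\epsilon}-\sqrt g)^2
=\int|g_\epsilon-g|\,\frac{|\sqrt{g_\epsilon}-\sqrt g|}{\sqrt{g_\epsilon}+\sqrt g}
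=o(\epsilon).
\]
Indeed, $(g_\epsilon-g)/\epsilon\to g'$ in $L^1$, the fraction is at most one
and tends to zero where $g>0$, and $g'=0$ almost everywhere on $\{g=0\}$. Hence
a shift of all $N$ site energies by $r/N$ changes their joint law by $o(1)$ in
total variation, uniformly in $|r|\le r_N$ if $r_N\to\infty$ slowly enough. The
four properties concern only $H-E$, and by the moment bounds they are not
affected by such a change. We have proved our second main result.

\medskip\noindent
\textbf{Theorem 2.} \emph{Let $H=A_N+V$, where $A_N$ is any Hermitian
$N\times N$ matrix independent of $V$, and the $V_x$ are i.i.d.\ with a fixed
density $g$ of bounded variation. Let $E$ be uniform in an interval $I_N$ with
$N|I_N|\to\infty$. If $g$ is absolutely continuous, $E$ may instead be any
deterministic sequence. Then}
\[
{\rm(V)}\Longleftrightarrow{\rm(D)}\Longrightarrow{\rm(P)}\Longrightarrow{\rm(U)}.
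\]
\emph{If moreover $g>0$ almost everywhere and $g',g''\in L^1$, as for Gaussian
disorder, then all four properties are equivalent.}

\medskip

Let us see what this says in the two limiting cases. Suppose first that the
sites form a cube of side $L$ in $\mathbb Z^d$. Suppose also that there is a
length $\ell=o(L)$, $\ell\ge1$, such that for every $M$
\begin{equation}\label{loc}
\max_{|s_n|\le M}\ \min_{x_0}\sum_{|x-x_0|>\ell}|\psi_n(x)|^2\to0
\quad\mbox{in probability,}
\end{equation}
at no prescribed rate. Cover the sample by $O((L/\ell)^d)$ cubes $B$ of side
$O(\ell)$, so that any two intersecting balls of radius $\ell$ lie in one of
them. If two eigenfunctions with levels in $[-M,M]$ have weight at least $0.9$
in $B$, the Gram matrix of their restrictions to $B$ is at least $0.8$. Then
$1_B\im G(i)1_B$ has two eigenvalues not smaller than $0.8N/(1+M^2)$, and the
sum of its $2\times2$ principal minors is at least the square of this number.
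By Minami's estimate this has probability $O(|B|^2/N^2)$, and the sum over all
$B$ is $O((\ell/L)^d)\to0$. If instead the two balls in Eq.~(\ref{loc}) are
disjoint, $O_{nm}$ is at most the sum of the two outside weights. This proves
(D). \emph{In the setting of Theorem 2, the qualitative localization
(\ref{loc}) therefore implies (P), whatever the hopping.}

Suppose on the contrary that $\sum_x|\psi_n(x)|^4\le C_0/N$. By the
Cauchy--Schwarz inequality, $|\psi_n|^2\ge1/2N$ on at least $N/4C_0$ sites.
Among $8C_0$ or more such eigenfunctions, inclusion--exclusion gives
$\sum_{n<m}O_{nm}\ge1/2$. If a fixed window $[-M,M]$ contains that many of
them with a probability that does not tend to zero, then (D) fails. For
Gaussian disorder the levels are then necessarily correlated. Links between
level correlations and eigenfunction correlations were derived heuristically
from Brownian level dynamics in \cite{CLS}, and conjectured at criticality in
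\cite{BG}. Equation (\ref{sum}) is a rigorous relation of this kind on the
scale of the level spacing.

Theorem 1 makes precise the suggestion of \cite{F} about the level response.
For standard Gaussian $W$, Eq.~(\ref{PE}) says that a velocity is a centered
Gaussian variable whose variance is the inverse participation ratio of the
eigenfunction $u_0/\|u_0\|$. It is therefore almost surely nonzero, and motion
on the scale $\alpha\sim1/N$ distinguishes pure point from continuous spectrum.
Since the moments of $Y$ are bounded, in the pure point case we also have
\[
{\rm Cov}\big(\Xi_0(\phi_1),\Xi_t(\phi_2)\big)\to
\rho(E)\iint\phi_1(s)\,\phi_2(s+tv)\,ds\,P_E(dv)
\]
for bounded, compactly supported $\phi_1,\phi_2$. This is the localized
counterpart of the correlator of \cite{SA}. Indeed, the whole limiting dynamics
is fixed by $\rho(E)$ and the distribution of one velocity. If the limiting
levels are labelled in increasing order, they exchange velocities at each
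crossing, and a labelled level becomes a tagged particle in the hard-point gas
of \cite{Jep}. Equation (\ref{fy}) is the prediction for $P_E$ in a thick wire.
We have neither used nor proved it.

Because Theorem 1 needs only the spectral type, it can be combined with results
that are stated without a decay rate. The recent preprint \cite{OA} asserts
that the nearest-neighbour Anderson model on $\mathbb Z^2$ with uniformly
distributed site energies almost surely has pure point spectrum at every
positive disorder. Given that result, the levels (\ref{xi}) of this model form
an ideal Poisson gas at every disorder and almost every energy.

Three questions are not settled here. The first is whether pure point spectrum
implies Eq.~(\ref{loc}) for isolated cubes in $d\ge2$. The second is whether
(U) implies (D) for densities of compact support. The third is whether the
intensity in (P) is always deterministic when $A_N$ and $E$ are.

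\end{document}
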